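\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Circular $\beta$-ensembles with highly oscillatory potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the circular $\beta$-ensemble of $N$ eigenvalues in an external potential $V(e^{i\Lambda\theta})$, where $e^{-V}$ is integrable and $N/\Lambda\to\alpha\in(0,\infty)$. We prove that all local correlation functions converge for every $\beta>0$ if $\alpha$ is irrational, and for $\beta<8q^2$ if $\alpha$ is rational with denominator $q$. The limiting process is the unique minimizer of a free energy. For $\beta=1,2,4$ and every $\alpha$ we evaluate its correlation functions as determinants or Pfaffians. This extends a theorem of Baik, who treated $\beta=2$ with a fixed rational ratio, and answers his question about $\beta=1$ and $\beta=4$.
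\end{abstract}

\section{Introduction and results}

Without an external potential, the local statistics of the circular $\beta$-ensemble converge to the $\mathrm{Sine}_\beta$ process \cite{KS,VV}. The same process describes the bulk of $\beta$-ensembles with regular macroscopic potentials \cite{BEY}. A potential that oscillates on the scale of the eigenvalue spacing remains visible in the local statistics. We ask whether these statistics still have a limit, and what it is.

Let $\beta>0$ and let $V$ be a real measurable function on the unit circle with $e^{-V}$ integrable. This is our only assumption on $V$. For positive integers $N$ and $\Lambda$, consider the density proportional to
\[
\prod_{a<b}|e^{i\theta_a}-e^{i\theta_b}|^\beta\prod_{a=1}^N e^{-V(e^{i\Lambda\theta_a})}.
\]
We use the variable $x=\Lambda\theta/2\pi$, in which the potential has period one. Put $w(x)=e^{-V(e^{2\pi ix})}$ and $\nu(dx)=w(x)dx$, and add a constant to $V$ so that $\int_0^1w=1$. The ensemble becomes
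\begin{equation}\label{eq:mu}
\mu_{N,\Lambda}(dX)=\frac1{Z}\Delta(X)^\beta\prod_{a=1}^N\nu(dx_a),\qquad
\Delta(X)=\prod_{a<b}\Big|2\sin\frac{\pi(x_a-x_b)}{\Lambda}\Big|,
\end{equation}
where $X=\{x_1,\dots,x_N\}\subset\R/\Lambda\Z$. We identify $X$ with its periodic extension to $\R$. In what follows
\begin{itemize}
\item $(N,\Lambda)$ runs along any sequence with $\Lambda\to\infty$ and $N/\Lambda\to\alpha\in(0,\infty)$, and
\item $q$ is the denominator of $\alpha$ in lowest terms, with $q=\infty$ if $\alpha$ is irrational.
\end{itemize}

Forrester \cite{Forrester} computed the free energy and the one- and two-point functions for $N=\Lambda$ and $\beta=1,2,4$. Baik \cite[Theorem 3]{Baik} found the limits of all correlation functions for $\beta=2$ and a fixed rational ratio $N/\Lambda$, using orthogonal polynomials. He asked for the higher correlation functions at $\beta=1$ and $\beta=4$.

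For general $\beta$, the closest results concern $\mathrm{Sine}_\beta$, which is the case of constant $V$. Its correlation functions are expressed as limits of those of the circular ensemble in \cite{AN}. It minimizes the free energy of Lebl\'e and Serfaty \cite{LS}, and Erbar, Huesmann and Lebl\'e \cite{EHL} proved that there is no other minimizer; see also \cite{Assiotis,CL}. The proof in \cite{EHL} interpolates linearly between the positions of two configurations. A nonconstant periodic potential is not convex along such interpolations. We instead exchange eigenvalues between two configurations, which leaves their total potential energy unchanged.

\subsection{Correlation functions}

The $m$-point correlation function of \eqref{eq:mu} is $w(x_1)\cdots w(x_m)\,r_m^{N,\Lambda}(x)$, where
\begin{equation}\label{eq:rm}
r_m^{N,\Lambda}(x_1,\dots,x_m)=\frac{N!}{(N-m)!\,Z}\int\Delta(X)^\beta\prod_{a=m+1}^N\nu(dx_a).
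\end{equation}
Configurations carry the vague topology, and their laws carry the weak topology.

\begin{theorem}\label{thm:main}
Suppose that $0<\beta<8q^2$. There are a point process $P_\alpha$ and continuous functions $r_m^\alpha$, depending only on $\beta$, $V$ and $\alpha$, such that $\mu_{N,\Lambda}\to P_\alpha$ and, for every $m\ge1$,
\[
r_m^{N,\Lambda}\to r_m^\alpha\qquad\text{uniformly on compact subsets of }\R^m.
\]
The correlation functions of $P_\alpha$ are $w(x_1)\cdots w(x_m)r_m^\alpha(x)$. This process is invariant and ergodic under integer translations, and it is the unique minimizer of the free energy \eqref{eq:f}.
\end{theorem}

Thus every ratio is covered when $\beta<8$. For any larger fixed $\beta$, only finitely many ratios in each bounded interval are left out. We make no claim about those ratios. Since the sequence $(N,\Lambda)$ is arbitrary, a diagonal argument shows that $r_m^\alpha$ is continuous in $\alpha$ on the set where $\beta<8q^2$.

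\subsection{When $\beta=1,2,4$}

Put $e_p(x)=e^{2\pi ipx}$ and $\hat w(k)=\int_0^1we_{-k}$. Let $\gamma=\alpha$ for $\beta=1,2$ and $\gamma=2\alpha$ for $\beta=4$. For $0<s<\frac12$ let $I(s)=\{p\in s+\Z:|p|<\gamma/2\}$. Define Hermitian matrices indexed by $p,p'\in I(s)$:
\begin{gather*}
M_2(s)_{pp'}=\hat w(p-p'),\qquad M_4(s)_{pp'}=(p+p')\hat w(p-p'),\\
M_1(s)_{pp'}=\sum_{r\in s+\Z}\frac{\hat w(p-r)\hat w(r-p')}{r}.
\end{gather*}
For $\beta=2$ let $\mathbf e_p=e_p$. For $\beta=1,4$ let $\mathbf e_p$ be the column vector $(e_p,\tilde e_p)^T$, where
\[
\tilde e_p=ip\,e_p\quad(\beta=4),\qquad \tilde e_p=i\sum_{r\in s+\Z}\frac{\hat w(r-p)}{r}\,e_r\quad(\beta=1).
\]
Series are summed symmetrically. The last one converges uniformly, being $e_p$ times the Fourier series of an absolutely continuous function. Hence the series for $M_1$ converges too. Set
\[
\Phi_s(x,y)=\sum_{p,p'\in I(s)}\mathbf e_p(x)\,(M_\beta(s)^{-1})_{pp'}\,\mathbf e_{p'}(y)^*.
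\]
We write $\mathrm{f.p.}\int_0^{1/2}$ for the constant $A$ in an expansion $\int_\delta^{1/2-\delta}=A+B\log\delta+o(1)$ as $\delta\to0$. It is the ordinary integral whenever that converges.

\begin{theorem}\label{thm:exact}
Let $\beta\in\{1,2,4\}$ and $\alpha\in(0,\infty)$. The matrices $M_\beta(s)$ are invertible for $0<s<\frac12$. For $\beta=2$,
\[
r_m^\alpha(x)=\det[\K(x_a,x_b)]_{a,b=1}^m,\qquad \K(x,y)=2\int_0^{1/2}\re\Phi_s(x,y)\,ds.
\]
For $\beta=1,4$ and distinct $x_1,\dots,x_m$, we have $r_m^\alpha(x)=\Pf[\K(x_a,x_b)]_{a,b=1}^m$, where
\begin{equation}\label{eq:K}
\K(x,y)=-2\,\mathrm{f.p.}\!\int_0^{1/2}\im\Phi_s(x,y)\,ds+1_{\beta=1}\begin{pmatrix}0&0\\0&\pi\sgn(x-y)\end{pmatrix}.
\end{equation}
The imaginary part is taken entrywise, and the finite part exists.
\end{theorem}

The case $\beta=2$ can also be deduced from \cite[Lemma 1]{Baik} and is included for comparison. The proof gives exact formulas at finite size as well, when $N$ and $\Lambda$ are even.

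\subsection{A motivation for the condition $\beta<8q^2$}

Here is an informal outline. Suppose that there are two equilibrium states. We couple them so that their eigenvalues interlace. The difference of their counting functions then takes two values. A translation by one period changes its average by $\alpha$ modulo one, so we can arrange that the rarer value has density $\rho\le1/(2q)$, up to a small error.

Now exchange the two configurations on a random interval of length of order $L$. This costs $2\rho^2\log L$ in energy. Each new configuration reveals both endpoints of the interval, so the entropy grows by $4\log L$. Equilibrium therefore requires $\beta\rho^2\ge2$, and hence $\beta\ge8q^2$.

This balance is the one found by Thouless \cite{Thouless} for the inverse-square Ising chain; see also \cite{ACCN}. Exchanging parts of two height functions, and the special role of rational slopes, appear in Sheffield's work on random surfaces \cite{Sheffield}. Our entropy inequality adapts the transport proof in \cite{GRST} of the inequalities of Ahlswede--Daykin and Klartag--Lehec. Superposing two spectra and taking alternate points is classical in random matrix theory \cite{FR}.

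The half-filled lattice log-gas is predicted to freeze at $\beta=8$ \cite{NS}. For $\alpha=1$ and a potential with two identical narrow wells per period, freezing would produce two minimizers. This suggests that the constant $8$ is optimal for uniqueness, but we do not prove it.

\section{Exchanging eigenvalues}\label{sec:exchange}

We regard configurations as counting measures and write $X(s,t]$ for the number of points in $(s,t]$. For $n\in\Z$ and $y\in\R$ let $g_y(n)=(n-\lfloor y\rfloor)(n-\lfloor y\rfloor-1)\ge0$. Then
\begin{equation}\label{eq:g}
(n-y)^2\le2g_y(n)+1,\qquad g_y(n)\le2(n-y)^2+1.
\end{equation}

\begin{lemma}\label{lem:energy}
For $N$-point subsets of $\R/\Lambda\Z$, the function $-\log\Delta(X)$ differs by a constant from
\[
\mathcal H(X)=\frac12\int_0^\Lambda ds\int_s^\infty\frac{g_{N(t-s)/\Lambda}(X(s,t])}{(t-s)^2}\,dt.
\]
\end{lemma}

\begin{proof}
Let
\[
\phi_r(z)=\sum_{n\in\Z}(r-|z+n\Lambda|)_+-\frac{r^2}\Lambda=\sum_{k\ne0}\frac{\Lambda\sin^2(\pi kr/\Lambda)}{\pi^2k^2}e^{2\pi ikz/\Lambda}.
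\]
Integrating the Fourier coefficients gives $\int_0^\infty\phi_r(z)r^{-2}dr=-\log|2\sin(\pi z/\Lambda)|$ for $z\notin\Lambda\Z$. We have $\int_0^\Lambda X(s,s+r]ds=Nr$ and $\int_0^\Lambda X(s,s+r]^2ds=\sum_{a,b}\phi_r(x_a-x_b)+N^2r^2/\Lambda$. Hence
\[
\frac12\int_0^\Lambda g_{Nr/\Lambda}(X(s,s+r])\,ds-\sum_{a<b}\phi_r(x_a-x_b)
\]
does not depend on $X$. The first term is bounded in $r$ and vanishes for small $r$. Integrate against $r^{-2}dr$.
\end{proof}

For two $N$-point sets $X,Y$, let $D$ be the $\Lambda$-periodic function with $D(t)=X(0,t]-Y(0,t]$ for $t\ge0$. Let $X',Y'$ be $N$-point sets with $X'+Y'=X+Y$, and define $D'$ in the same way. Lemma~\ref{lem:energy} and the parallelogram identity give
\begin{equation}\label{eq:diff}
\log\frac{\Delta(X')\Delta(Y')}{\Delta(X)\Delta(Y)}=\frac14\int_0^\Lambda ds\int_s^\infty\frac{(D(t)-D(s))^2-(D'(t)-D'(s))^2}{(t-s)^2}\,dt.
\end{equation}

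The \emph{sorted pair} $(X^\circ,Y^\circ)$ is defined as follows. Both sets contain $X\cap Y$. The remaining points of $X\cup Y$ in $(0,\Lambda]$, read from left to right, go alternately to $X^\circ$ and $Y^\circ$. The difference of the counting functions is then $\chi=D\bmod2\in\{0,1\}$. By \eqref{eq:diff},
\begin{equation}\label{eq:G}
G(X,Y):=\log\frac{\Delta(X^\circ)\Delta(Y^\circ)}{\Delta(X)\Delta(Y)}=\int_0^\Lambda ds\int_s^\infty\frac{\lfloor(D(t)-D(s))^2/4\rfloor}{(t-s)^2}\,dt\ge0.
\end{equation}

To compare entropies we discretize. Let $\tilde\mu$ be the measure \eqref{eq:mu} in which the $\nu$-mass of each interval $((i-1)/K,i/K]$ has been moved to the site $i/K$. It is invariant under integer translations. For fixed $N,\Lambda$ it converges weakly to $\mu_{N,\Lambda}$ as the integer $K$ tends to infinity.

Write $X_i\in\{0,1\}$, $1\le i\le K\Lambda$, for the occupation numbers. Given events $A,B$ of positive probability, the \emph{sequential coupling} of $X\sim\tilde\mu(\cdot\mid A)$ and $Y\sim\tilde\mu(\cdot\mid B)$ is
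\[
X_i=1_{U_i\le a_i},\quad Y_i=1_{U_i\le b_i},\qquad a_i=\tilde\mu(X_i=1\mid A,X_{<i}),\quad b_i=\tilde\mu(Y_i=1\mid B,Y_{<i}),
\]
where the $U_i$ are independent and uniform on $(0,1)$. We denote Shannon entropy by $H$, mutual information by $\mathcal I$, and relative entropy by $\Ent$.

\begin{lemma}\label{lem:entropy}
Let $(X,Y)$ be the sequential coupling. Let $S$ be a random variable independent of $(X,Y)$, and let $W$ be any random variable with finitely many values. Form $X',Y'$ by giving each point of $X\cap Y$ to both sets and each other point of $X\cup Y$ to one of them. Assume that the choice at site $i$ is a function of $(S,W,X_{<i},Y_{<i})$, and that $X'$ and $Y'$ have $N$ points each. Then
\begin{equation}\label{eq:key}
\mathcal I(X';S)+\mathcal I(Y';S)+\beta\,\E\log\frac{\Delta(X')\Delta(Y')}{\Delta(X)\Delta(Y)}\le\log\frac1{\tilde\mu(A)\tilde\mu(B)}+2H(W).
\end{equation}
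In particular,
\begin{equation}\label{eq:sort}
\beta\,\E G(X,Y)\le-\log\big(\tilde\mu(A)\tilde\mu(B)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal G_i=\sigma(S,W,X_{<i},Y_{<i})$. If $a_i\ge b_i$ then $X_i\ge Y_i$, and otherwise $X_i\le Y_i$. So $(X_i',Y_i')$ equals $(X_i,Y_i)$ or $(Y_i,X_i)$ according to a $\mathcal G_i$-measurable choice. Since $X'_{<i}$ and $Y'_{<i}$ are $\mathcal G_i$-measurable, the chain rule gives
\[
H(X'|S)+H(Y'|S)\ge\sum_i\big[H(X_i'|\mathcal G_i)+H(Y_i'|\mathcal G_i)\big]=\sum_i\big[H(X_i|\mathcal G_i)+H(Y_i|\mathcal G_i)\big].
\]
By construction $H(X_i|S,X_{<i},Y_{<i})=H(X_i|X_{<i})$. Therefore
\[
\sum_iH(X_i|\mathcal G_i)\ge H(X)-\sum_i\mathcal I(X_i,Y_i;W\mid S,X_{<i},Y_{<i})\ge H(X)-H(W),
\]
and likewise for $Y$. It follows that
\[
H(X')+H(Y')\ge H(X)+H(Y)+\mathcal I(X';S)+\mathcal I(Y';S)-2H(W).
\]
On the other hand, $H(X')\le-\E\log\tilde\mu(X')$ and $H(X)=-\E\log\tilde\mu(X)+\log\tilde\mu(A)$, and similarly for $Y'$ and $Y$. The one-body weights cancel because $X'+Y'=X+Y$, and we obtain \eqref{eq:key}. For \eqref{eq:sort}, take the sorted pair and constant $S,W$.
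\end{proof}

\section{Free energy}

Let $\mathcal P$ be the set of laws of point processes on $\R$ that are invariant under integer translations. Let $\Pi$ be the Poisson process with intensity $\nu$. For $P\in\mathcal P$ define
\begin{equation}\label{eq:f}
f(P)=h(P)+\beta\,\mathcal E(P),
\end{equation}
where
\[
h(P)=\sup_{k\ge1}\frac1k\Ent(P_{(0,k]}\,|\,\Pi_{(0,k]}),\qquad
\mathcal E(P)=\frac12\int_0^1ds\int_s^\infty\frac{\E_P\,g_{\alpha(t-s)}(X(s,t])}{(t-s)^2}\,dt.
\]
The specific relative entropy $h$ is affine and lower semicontinuous, with compact sublevel sets; see \cite[Chapter 15]{Georgii}, taking the configurations in unit cells as spins. The energy $\mathcal E$ is nonnegative and affine, and it is lower semicontinuous by Fatou's lemma.

For a law $P$ of $N$-point subsets of $\R/\Lambda\Z$, put
\[
f_{N,\Lambda}(P)=\Lambda^{-1}\big[\Ent(P\,|\,\Pi_{(0,\Lambda]})+\beta\,\E_P\mathcal H\big].
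\]
By Lemma~\ref{lem:energy},
\begin{equation}\label{eq:gibbs}
f_{N,\Lambda}(P)-f_{N,\Lambda}(\mu_{N,\Lambda})=\Lambda^{-1}\Ent(P\,|\,\mu_{N,\Lambda}).
\end{equation}
In the next lemma, $P_{N,\Lambda}$ denotes such a law that is invariant under integer translations. Part (b) plays the role of the screening construction in \cite{LS}.

\begin{lemma}\label{lem:gamma}
\textup{(a)} If $P_{N,\Lambda}\to P$, then $f(P)\le\liminf f_{N,\Lambda}(P_{N,\Lambda})$.

\textup{(b)} The function $f$ is not identically infinite. If $f(P)<\infty$, there are $P_{N,\Lambda}\to P$ with $f_{N,\Lambda}(P_{N,\Lambda})\to f(P)$.
\end{lemma}

\begin{proof}
(a) Relative entropy with respect to a product measure is superadditive. So the relative entropy on $(0,\Lambda]$ is at least $\lfloor\Lambda/k\rfloor$ times that on $(0,k]$. Use lower semicontinuity, and then take the supremum over $k$. For the energy use Fatou's lemma: for almost every $(s,t)$, the count $X(s,t]$ converges in law and $\lfloor N(t-s)/\Lambda\rfloor\to\lfloor\alpha(t-s)\rfloor$.

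(b) Put $a=N/\Lambda$ and $n_0=\lceil\alpha\rceil+2$. Fix disjoint closed intervals $E_1,\dots,E_{n_0}\subset(0,1)$ of positive length. To \emph{fill} an interval having integer endpoints with a given number of points, distribute them among its unit cells so that the counting function is within one of linear at the integers. In a cell that receives $j\le n_0$ points, put one in each of the translates of $E_1,\dots,E_j$, independently and with law proportional to $\nu$. Filling the whole circle and applying a uniform integer translation gives laws with $f_{N,\Lambda}$ bounded. They are tight, so (a) shows that $f\not\equiv\infty$.

Now let $f(P)<\infty$ and $v_j=\E_P(X(0,j]-\alpha j)^2$. By \eqref{eq:g}, finiteness of $\mathcal E(P)$ gives first $v_1<\infty$ and then $\sum_jv_j/j^2<\infty$. Hence $\sum_{j\le k}v_j/j=o(k)$, and $v_k=o(k)$ along a subsequence. In particular $\E_PX(0,1]=\alpha$. Let $k$ run along this subsequence. Let $\Omega$ be the event that $|X(0,k]-\alpha k|\le\sqrt k$ and that no point lies within $1/k$ of $0$ or $k$. Since $h(P)<\infty$, there is almost surely no point at $0$, so $P(\Omega)\to1$.

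Fix $\epsilon\in(0,\frac12)$. Take $k$ large, and then $\Lambda$ large, so that $|a-\alpha|\le1/k$. Cut $(0,\Lambda]$ into blocks $(b,b']$ with integer endpoints and lengths between $(1+\epsilon)k$ and $(1+2\epsilon)k$. In the first $k$ cells of each block put an independent copy of $X|_{(0,k]}$ under $P(\cdot\mid\Omega)$. Call this part the \emph{sample} and the rest the \emph{buffer}. Fill the buffer so that the block has $\lfloor ab'\rfloor-\lfloor ab\rfloor$ points. This is possible because the number required is $\alpha$ times the length of the buffer, plus $O(\sqrt k)$.

We estimate the cost per block, with constants $C$ independent of $k$ and $\epsilon$. By the chain rule and $x\log x\ge-1$, the relative entropy is at most $kh(P)/P(\Omega)+C+C\epsilon k$. The pairs $(s,t)$ in $\mathcal H$ are of three kinds.

Pairs in the same sample contribute at most $k\mathcal E(P)/P(\Omega)$ in the limit $\Lambda\to\infty$, by dominated convergence.

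The other pairs with $t-s\le1$ contribute at most $C\epsilon k+C\log k$. Indeed, the points in a buffer are uniformly separated. If $(s,t]$ contains an end of a sample, the numerator has bounded mean and vanishes for $t-s<1/k$.

For the remaining pairs, the numerator is at most $2(\psi(t)-\psi(s))^2+1$, where $\psi(t)=X(0,t]-at$. Write $\psi=\psi_1+\psi_2$, where $\psi_1$ interpolates $\psi$ linearly on every sample and every buffer. Since $|\psi|\le1$ at the ends of blocks,
\[
\E(\psi_1(t)-\psi_1(s))^2\le C(1+v_k)\min\{1,(t-s)^2/(\epsilon k)^2\}.
\]
So $\psi_1$ contributes at most $C(1+v_k)/\epsilon=o(k)$. The function $\psi_2$ is bounded on buffers. In the $j$th cell from the nearest end of a sample, $\E\psi_2(t)^2\le C(1+v_j+j^2v_k/k^2)$. For such $t$, the integral of $(t-s)^{-2}$ over the relevant $s$ is at most $C/j$. Hence $\psi_2$ and the constant term contribute at most
\[
C\epsilon k+C\sum_{j\le k}\frac{1+v_j+j^2v_k/k^2}{j}=C\epsilon k+o(k).
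\]

Finally apply a uniform integer translation, which does not increase $f_{N,\Lambda}$. As $\Lambda\to\infty$ and then $k\to\infty$, the free energy is at most $f(P)+C\epsilon+o(1)$. In each fixed window the law is within $C\epsilon+o(1)$ of $P$ in total variation. A diagonal choice of $k$ and $\epsilon$, together with (a), completes the proof.
\end{proof}

Let $T_iX$ be the translate of $X$ by $-i$, and let $\mathcal L_X=\Lambda^{-1}\sum_{i=1}^\Lambda\delta_{T_iX}\in\mathcal P$.

\begin{cor}\label{cor:ld}
The laws $\mu_{N,\Lambda}$ are tight, and all their limit points minimize $f$. If $P$ is an ergodic minimizer and $\mathcal O$ is a neighborhood of $P$, then $\mu_{N,\Lambda}(\mathcal L_X\in\mathcal O)\ge e^{-o(\Lambda)}$.
\end{cor}

\begin{proof}
The intensities are bounded, which gives tightness. By Lemma~\ref{lem:gamma} and \eqref{eq:gibbs}, limit points are minimizers and $f_{N,\Lambda}(\mu_{N,\Lambda})\to\min f$. For a minimizer $P$, the laws in part (b) therefore satisfy $\Ent(P_{N,\Lambda}|\mu_{N,\Lambda})=o(\Lambda)$.

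Under $P_{N,\Lambda}$ the mean of $\mathcal L_X$ tends to $P$. So the laws of $\mathcal L_X$ are tight, and every limit has barycenter $P$. If $P$ is ergodic, it is extreme in $\mathcal P$, and thus $\mathcal L_X\to P$ in probability. Now apply $P_{N,\Lambda}(A)\log(1/\mu_{N,\Lambda}(A))\le\Ent(P_{N,\Lambda}|\mu_{N,\Lambda})+\log2$ to $A=\{\mathcal L_X\in\mathcal O\}$.
\end{proof}

\section{Uniqueness of the minimizer}

\begin{theorem}\label{thm:unique}
If $\beta<8q^2$, then $f$ has exactly one minimizer, and it is ergodic.
\end{theorem}

The minimizers form a nonempty compact face of $\mathcal P$, whose extreme points are ergodic. By the Krein--Milman theorem it suffices to exclude two distinct ergodic minimizers $P$ and $Q$. We assume throughout this section that they exist. Put $\rho_0=1/(2q)$, which is $0$ if $q=\infty$, and fix $\epsilon\in(0,\frac1{16})$ such that
\begin{equation}\label{eq:eps}
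\beta(\rho_0+8\epsilon)^2<2.
\end{equation}

\subsection{An interlacing coupling}

\begin{lemma}\label{lem:couple}
For each $(N,\Lambda)$ one can choose $K$ and events $A,B$ with $\tilde\mu(A)\tilde\mu(B)\ge e^{-o(\Lambda)}$ so that the following holds. Translate the sequential coupling and its sorted pair by one independent uniform integer modulo $\Lambda$. Along a subsequence, the quadruple converges in law to a $\Z$-stationary quadruple, again denoted $(X,Y,X^\circ,Y^\circ)$, such that:
\begin{enumerate}
\item[(a)] $X\sim P$, $Y\sim Q$, and $\{X^\circ,Y^\circ\}=\{X,Y\}$ almost surely;
\item[(b)] the difference $D$ of the counting functions of $X,Y$ takes exactly two consecutive values;
\item[(c)] with positive probability, one of these values is taken on a set of density at most $\rho_0+6\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: choice of the events.} Apply Corollary~\ref{cor:ld} to open neighborhoods of $P$ and $Q$ that shrink slowly enough. The corresponding sets of configurations are open, so for large $K$ their $\tilde\mu$-probabilities are at least half of their $\mu_{N,\Lambda}$-probabilities. We obtain events $A_0,B_0$, invariant under integer translations, such that $\mathcal L_X\to P$ uniformly on $A_0$ and $\mathcal L_Y\to Q$ uniformly on $B_0$. Moreover $\tilde\mu(A_0),\tilde\mu(B_0)\ge e^{-\kappa}$ for some positive integers $\kappa=o(\Lambda)$.

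Cut $(0,\Lambda]$ into $\kappa$ arcs $J_j$ of length $\ell=\Lambda/\kappa\to\infty$. Let $m_j(X)\in\R/\Z$ be the mean of $t\mapsto X(0,t]$ on $J_j$, modulo one. Fix $d_0$ such that every point of $\R/\Z$ is within $\rho_0+\epsilon$ of $\alpha d$ for some $1\le d\le d_0$.

Modulo one, $m_j(T_dY)-m_j(Y)$ is the mean of $Y(t,t+d]$ on $J_j$. Let $Y\in B_0$. The ergodic theorem for $Q$ and the convergence $\mathcal L_Y\to Q$ show that these nonnegative means are at least $\alpha d-o(1)$ on all but $o(\kappa)$ arcs. Their average over $j$ is $dN/\Lambda\to\alpha d$. So they equal $\alpha d+o(1)$ on all but $o(\kappa)$ arcs.

Partition $\R/\Z$ into finitely many intervals of length at most $\epsilon$. Classify $X\in A_0$ by the intervals containing the $m_j(X)$, and $Y\in B_0$ by those containing the $m_j(T_dY)$, $1\le d\le d_0$. There are at most $e^{C\kappa}$ classes. Take the most probable class in each of $A_0,B_0$, with representatives $X^*,Y^*$. For all but $o(\kappa)$ indices $j$, some $d\le d_0$ puts $m_j(T_dY^*)$ within $\rho_0+2\epsilon$ of $m_j(X^*)$. Hence one value of $d$ works for at least $\kappa/(2d_0)$ indices.

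Let $A$ be the class of $X^*$ and let $B$ be the image under $T_d$ of the class of $Y^*$. Then $\tilde\mu(A)\tilde\mu(B)\ge e^{-C\kappa}$. For all $X\in A$ and $Y\in B$, the mean of $D$ on each of the selected arcs is within $\rho_0+4\epsilon$ of an integer. By \eqref{eq:sort}, the sequential coupling satisfies
\begin{equation}\label{eq:EG}
\E G(X,Y)\le C\kappa=o(\Lambda).
\end{equation}

\emph{Step 2: intervals on which $D$ is nearly constant.} Let $G_j$ be the part of the integral \eqref{eq:G} with $s,t\in J_j$. By \eqref{eq:EG} and Markov's inequality, there is a constant $C_1$ such that the expected number of selected arcs with $G_j\le C_1$ is at least $\kappa/(4d_0)$. Take such an arc, and let $k$ be the integer from Step 1.

Every interval has a subinterval of half its length on which $D$ has the same mean. To see this, slide a window from the left half to the right half. We get nested intervals $J_j=J^0\supset J^1\supset\cdots$, with $|J^i|=2^{-i}\ell$, on all of which $D$ has the same mean. Suppose that the mean of $|D-k|$ exceeds $\rho_0+5\epsilon$ on $J^0,\dots,J^{n-1}$. Then $(D-k)_+$ and $(D-k)_-$ both have mean at least $\epsilon/2$ on each of them. Note that
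\[
(D(s)-k)_+(D(t)-k)_-\le\Big\lfloor\frac{(D(t)-D(s))^2}4\Big\rfloor,\qquad
\sum_i\frac{1_{s,t\in J^i}}{|J^i|^2}\le\frac4{3(t-s)^2}.
\]
Multiplying and integrating gives $n\epsilon^2/4\le4C_1/3$. Therefore $J_j$ contains an interval of length at least $\eta\ell$ on which the mean of $|D-k|$ is at most $\rho_0+5\epsilon$. Here $\eta>0$ depends only on $C_1$ and $\epsilon$.

For an integer $r\ge1$ let
\[
u_r(X,Y)=\min_{k\in\Z}\frac1r\big|\{t\in(0,r]:D(t)\ne k\}\big|.
\]
This is a continuous function of the pair. The average of $u_r(T_iX,T_iY)$ over the integers $i$ in the interval just found is at most $\rho_0+5\epsilon+o(1)$. By Markov's inequality there is $c>0$, independent of $r$, such that for uniform $i$
\begin{equation}\label{eq:ur}
\liminf_{\Lambda\to\infty}\mathbb P\big(u_r(T_iX,T_iY)\le\rho_0+6\epsilon\big)\ge c.
\end{equation}

\emph{Step 3: the limit.} The translated quadruples have bounded intensities, so a subsequence converges. In the limit $X\sim P$ and $Y\sim Q$. By \eqref{eq:EG} and Fatou's lemma, $|D(t)-D(s)|\le1$ for all $s,t$. Distinct ergodic laws are mutually singular, so $X\ne Y$ almost surely. This proves (b).

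The increments of $\chi$ lie in $\{-1,0,1\}$ and agree modulo two with those of $D$, and this passes to the limit. Hence $X^\circ-Y^\circ=\pm(X-Y)$. Together with $X^\circ+Y^\circ=X+Y$, this proves (a).

By the ergodic theorem, $u_r$ converges almost surely to the smaller of the densities of the two level sets of $D$. The event in \eqref{eq:ur} is closed, so it has probability at least $c$ in the limit, for every $r$. This proves (c).
\end{proof}

\subsection{Exchange on a random interval}

We stay on the subsequence of Lemma~\ref{lem:couple}. Put $\rho_1=\rho_0+7\epsilon$ and $\rho_2=\rho_0+8\epsilon$. Since $P\ne Q$, there is a bounded continuous function $F$, depending only on the configuration in a bounded interval, with $\E_PF>0>\E_QF$. For a configuration $\xi$ define $\Sigma_j(\xi)$, up to an additive constant, by
\[
\Sigma_j(\xi)-\Sigma_{j-1}(\xi)=F(T_j\xi),\qquad j\in\Z.
\]

Let $R\ge2$ and let $L$ be a large integer. Choose $\sigma$ uniformly in $(L,2L)$ and $\tau$ uniformly in $(4L,5L)$, independently of each other and of the configurations. We say that $\xi$ \emph{marks} $\sigma$ if either all maximum points or all minimum points of $j\mapsto\Sigma_j(\xi)$ on $[L,2L]\cap\Z$ are at distance less than $R$ from $\sigma$. Marking $\tau$ is defined in the same way with $[4L,5L]$. A fixed $\xi$ marks both points with probability at most $(4R/L)^2$.

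Call the block $(0,6L]$ \emph{good} if the following three conditions hold.
\begin{enumerate}
\item[(i)] $\chi(\sigma)=\chi(\tau)$.
\item[(ii)] With $\zeta=|\chi-\chi(\sigma)|$,
\[
\int_{(\sigma,\tau]}ds\int_{(0,6L]\setminus(\sigma,\tau]}\frac{\zeta(s)\zeta(t)}{(t-s)^2}\,dt<2\rho_2^2\log L.
\]
\item[(iii)] Both configurations obtained by exchanging $X^\circ$ and $Y^\circ$ on $(\sigma,\tau]$ mark both $\sigma$ and $\tau$.
\end{enumerate}
The definition extends to integer translates of the block.

\begin{lemma}\label{lem:good}
There are $R\ge2$ and $c_0>0$ such that, for every sufficiently large $L$ and all sufficiently large $\Lambda$ (depending on $L$), a block at a uniform integer position is good with probability at least $c_0$.
\end{lemma}

\begin{proof}
We first work with the limiting quadruple. Let $\zeta$ be the indicator of the level set of $D$ with the smaller density, taking the upper level in case of a tie. Call $x\in\R$ \emph{$R$-regular} if:
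\begin{itemize}
\item $\zeta=0$ on $[x-1/R,x+1/R]$;
\item for all $r\ge R$, the means of $\zeta$ on $[x-r,x]$ and on $[x,x+r]$ are at most $\rho_1$;
\item for each of the two configurations $\xi$ obtained by exchanging $X$ and $Y$ on $(x,\infty)$, the numbers $\Sigma_j(\xi)-\Sigma_{\lfloor x\rfloor}(\xi)$ with $|j-x|\ge R$ are all positive or all negative.
\end{itemize}
By the ergodic theorem, $\Sigma_j(\xi)\to-\infty$ as $j\to\pm\infty$ if $\xi$ equals $X$ on the left and $Y$ on the right. For the other configuration the limit is $+\infty$. So on the event in Lemma~\ref{lem:couple}(c), every interior point of $\{\zeta=0\}$ is $R$-regular for all large $R$.

Hence we can fix $R$ such that the $R$-regular points, which form a $\Z$-stationary set, have positive expected measure in $(0,1]$. Their proportions in $(L,2L)$ and $(4L,5L)$ converge to the same random variable $\omega$, with $\E\omega>0$. The probability that $\sigma$ and $\tau$ are both regular therefore tends to $\E\omega^2>0$.

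Suppose that both are regular. Then (i) holds, and $\zeta$ is the function in (ii). Condition (iii) holds for large $L$ because $F$ is local. For (ii), let $\tilde\zeta=\rho_11_{[1/R,\infty)}+1_{[1/R,R]}$. At a regular point $x$ we have $\int_0^u\zeta(x\pm s)ds\le\int_0^u\tilde\zeta$ for all $u\ge0$. Since $(s+t)^{-2}$ decreases in each variable, integration by parts gives
\[
\int_0^{6L}\!\!\int_0^{6L}\frac{\zeta(x+s)\zeta(x-t)}{(s+t)^2}\,ds\,dt\le\int_0^{6L}\!\!\int_0^{6L}\frac{\tilde\zeta(s)\tilde\zeta(t)}{(s+t)^2}\,ds\,dt=\rho_1^2\log L+O_R(1).
\]
Applying this at $\sigma$ and at $\tau$ gives (ii) for large $L$. So in the limit the block is good with probability at least $\frac12\E\omega^2$.

Now fix $L$, and realize the convergence in Lemma~\ref{lem:couple} almost surely, with the same $\sigma,\tau$ throughout. Almost surely, small neighborhoods of $\sigma$ and $\tau$ eventually contain no points. The functions $\chi-\chi(\sigma)$ then converge almost everywhere and at $\tau$, and the integral in (ii) converges. The exchanged configurations converge vaguely, so their maximum and minimum points are eventually among those of their limits. Thus a block that is good in the limit is eventually good. Fatou's lemma gives the claim with $c_0=\frac14\E\omega^2$.
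\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Fix a large $L>4R$ and return to the circle. Consider $b=\lfloor\Lambda/(6L)\rfloor-1$ consecutive blocks of length $6L$, the first starting at an integer in $[0,6L)$. Give each block its own independent pair $(\sigma,\tau)$, and let $S$ be the list of these pairs. Let $W$ be the set of good blocks, so that $H(W)\le b\log2$. By Lemma~\ref{lem:good} and averaging, for large $\Lambda$ there is a deterministic starting point for which
\begin{equation}\label{eq:W}
\E|W|\ge c_0b/2.
\end{equation}
Exchange $X^\circ$ and $Y^\circ$ on the interval $(\sigma,\tau]$ of every good block, and call the result $(X',Y')$. By (i), both sets have $N$ points. The destination of an unshared point at site $i$ is determined by $S$, $W$ and the parity of the number of earlier unshared points. So Lemma~\ref{lem:entropy} applies.

We first bound the energy. Outside the exchanged intervals $D'=\chi$, and inside such an interval $D'=2\chi(\sigma)-\chi$. Consider
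\[
(D'(t)-D'(s))^2-(\chi(t)-\chi(s))^2.
\]
It vanishes if neither of $s,t$ lies in an exchanged interval, or if both lie in the same one. It equals $4\zeta(s)\zeta(t)$ if one lies in an exchanged interval and the other lies in the rest of the same block. In all other cases it is at most $9$, and $|t-s|\ge L$. Exchanged intervals have length at most $4L$. Hence \eqref{eq:diff}, \eqref{eq:G} and (ii) give
\begin{equation}\label{eq:cost}
\log\frac{\Delta(X')\Delta(Y')}{\Delta(X)\Delta(Y)}\ge-|W|\,(2\rho_2^2\log L+18).
\end{equation}

We next bound the information. Let $\Psi(X',S)$ be $2\log\frac L{4R}$ times the number of blocks in which $X'$ marks both chosen points. By (iii), this number is at least $|W|$. Under the product of the laws of $X'$ and $S$, the blocks are independent given $X'$, so the mean of $e^\Psi$ is at most $2^b$. The variational formula for relative entropy gives
\begin{equation}\label{eq:info}
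\mathcal I(X';S)\ge2\,\E|W|\log\frac L{4R}-b\log2.
\end{equation}
The same bound holds for $Y'$.

Inserting \eqref{eq:cost} and \eqref{eq:info} into \eqref{eq:key}, we find
\[
\E|W|\,\big[(4-2\beta\rho_2^2)\log L-4\log(4R)-18\beta\big]\le4b\log2+o(\Lambda).
\]
By \eqref{eq:eps} the bracket tends to infinity with $L$, while $R$ and $c_0$ do not depend on $L$. Choose $L$ so that the bracket exceeds $16/c_0$, and let $\Lambda\to\infty$. This contradicts \eqref{eq:W}.
\end{proof}

\section{Convergence of the correlation functions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Corollary~\ref{cor:ld} and Theorem~\ref{thm:unique}, $\mu_{N,\Lambda}$ converges to the unique minimizer $P_\alpha$, which is ergodic. It remains to treat $r_m^{N,\Lambda}$. We may assume that $a=N/\Lambda\le\alpha+1$.

For $u\ge6a$, apply \eqref{eq:sort} with $A=\{X(0,1]\ge u\}$ and $B=\{Y(-1,2]\le6a\}$. Markov's inequality gives $\tilde\mu(B)\ge\frac12$. On $A\times B$ we have $D(t)-D(s)\ge u-6a$ for $s\in[-1,0]$ and $t\in[1,2]$. Hence
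\[
\tilde\mu(A)\le2\exp\big(-\tfrac\beta9\lfloor(u-6a)^2/4\rfloor\big).
\]
Letting $K\to\infty$, we see that every moment of $X(0,1]$ under $\mu_{N,\Lambda}$ is bounded uniformly in $N,\Lambda$. So the factorial moment measures converge vaguely to those of $P_\alpha$. Since $w>0$, it now suffices to show that the $r_m^{N,\Lambda}$ are locally uniformly bounded and equicontinuous.

We claim that if $\varphi$ is entire, bounded on $\R$ and of exponential type at most $\pi(\alpha+1)$, then
\begin{equation}\label{eq:sampling}
\sup_{|z|\le r}|\varphi(z)|^\beta\le C_r\int_\R|\varphi(t)|^\beta\frac{\nu(dt)}{1+t^2}.
\end{equation}
Take $t_i\in E_i$, $1\le i\le n_0$, with $E_i$ as in the proof of Lemma~\ref{lem:gamma}. Put $\Gamma(z)=\prod_i\sin\pi(z-t_i)$ and $\lambda(z)=\big(\frac{\sin(z/k)}{z/k}\big)^k$, where $k>\max(r,2+2/\beta)$ is an integer. The type of $\varphi\lambda$ is less than $\pi n_0$, so the residue theorem gives
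\[
\varphi(z)\lambda(z)=\sum_{t:\,\Gamma(t)=0}\frac{\varphi(t)\lambda(t)\Gamma(z)}{\Gamma'(t)(z-t)}.
\]
The function $\lambda$ has no zero in $|z|\le r$, and $|\Gamma'(t)|$ is bounded below uniformly in the $t_i$. Hence $\sup_{|z|\le r}|\varphi(z)|\le C\sup_t|\varphi(t)|(1+|t|)^{2-k}$, where $t$ runs over the zeros of $\Gamma$. The $\beta$th power of the right side is at most $C\sum_t|\varphi(t)|^\beta/(1+t^2)$. Averaging over $t_i\in E_i$ with respect to $\nu$ proves \eqref{eq:sampling}.

Fix $y=(x_{m+1},\dots,x_N)$. Then $\Delta(X)=|\varphi_y(x_1,\dots,x_m)|$, where $\varphi_y$ is a product of sines, of exponential type at most $\pi a$ in each variable. Apply \eqref{eq:sampling} in each variable and integrate over $y$:
\[
\frac{N!}{(N-m)!\,Z}\int\sup_{|z_1|,\dots,|z_m|\le r}|\varphi_y(z)|^\beta\,\nu^{\otimes(N-m)}(dy)\le C_r^m\,\E\Big(\int_\R\frac{X(dt)}{1+t^2}\Big)^m.
\]
The right side is uniformly bounded by the moment estimate. For $x,x'\in[-r/2,r/2]^m$, Cauchy's estimate bounds $\big||\varphi_y(x)|^\beta-|\varphi_y(x')|^\beta\big|$ by $C|x-x'|^{\min(\beta,1)}$ times the supremum above. By \eqref{eq:rm}, the $r_m^{N,\Lambda}$ are uniformly bounded and uniformly H\"older continuous on compact sets.
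\end{proof}

\section{Evaluation for $\beta=1,2,4$}

Let $\Lambda$ be even, and let $N$ be even if $\beta=1,2$. The Vandermonde product is a determinant in the functions $e_p$ with
\begin{equation}\label{eq:freq}
p\in\Lambda^{-1}(\Z+\tfrac12),\qquad|p|<\gamma_N/2,
\end{equation}
where $\gamma_N=N/\Lambda$ for $\beta=1,2$ and $\gamma_N=2N/\Lambda$ for $\beta=4$. For $\beta=4$ the derivatives $e_p'$ also enter. We recall the standard formulas for a general weight \cite{TW,Rains}. Integrals are over $[-\Lambda/2,\Lambda/2]$, and the $x_a$ are distinct points of this interval.

For $\beta=2$, $r_m^{N,\Lambda}$ is the determinant of the reproducing kernel of the span of the $e_p$ in $L^2(\nu)$. For $\beta=1,4$ define
\begin{align*}
\beta=4:&\quad\mathcal D\varphi=\varphi', &\mathcal M_{pp'}&=\int(e_p\mathcal De_{p'}-e_{p'}\mathcal De_p)\,d\nu,\\
\beta=1:&\quad\mathcal D\varphi(x)=\int\sgn(y-x)\varphi(y)\,\nu(dy), &\mathcal M_{pp'}&=\int e_p\mathcal De_{p'}\,d\nu.
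\end{align*}
Then $Z$ is a nonzero multiple of $\Pf\mathcal M$, so $\mathcal M$ is invertible. Moreover $r_m^{N,\Lambda}$ is the Pfaffian with kernel
\begin{equation}\label{eq:TW}
\sum_{p,p'}(\mathcal M^{-1})_{p'p}\begin{pmatrix}e_p(x)\\ \mathcal De_p(x)\end{pmatrix}\begin{pmatrix}e_{p'}(y)&\mathcal De_{p'}(y)\end{pmatrix}+1_{\beta=1}\begin{pmatrix}0&0\\0&\sgn(x-y)\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:finite}
The formulas of Theorem~\ref{thm:exact} give $r_m^{N,\Lambda}$ exactly if $\gamma$ is replaced by $\gamma_N$ and the integral is replaced by $\Lambda^{-1}$ times the sum over $s=(j+\frac12)/\Lambda$, $0\le j<\Lambda/2$. All matrices $M_\beta(s)$ in this sum are invertible.
\end{lemma}

\begin{proof}
Modulo one, the frequencies \eqref{eq:freq} split into the classes $I(s)$ and $-I(s)$. For $\beta=2$, different classes are orthogonal because $w$ has period one. Their Gram matrices are the positive definite matrix $\Lambda M_2(s)$ and its complex conjugate. This gives the claim.

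For $\beta=1,4$ we have $\mathcal De_p=c\,\tilde e_p$, with $c=2\pi$ if $\beta=4$ and $c=1/\pi$ if $\beta=1$. In the second case this holds because both sides have derivative $-2e_pw$ and take opposite values at $\pm\Lambda/2$. It follows that $\mathcal M_{p,-p'}=0$ unless $p-p'\in\Z$, and
\[
\mathcal M_{p,-p'}=-ic\Lambda\,M_\beta(s)_{p'p},\qquad p,p'\in I(s).
\]
These blocks are invertible because $\mathcal M$ is. Multiply \eqref{eq:TW} on both sides by $\mathrm{diag}(c^{1/2},c^{-1/2})$, which leaves the Pfaffians unchanged. The class $I(s)$ then contributes $i\Phi_s/\Lambda$, and $-I(s)$ contributes the complex conjugate. Their sum is $-2\im\Phi_s/\Lambda$. For $\beta=1$ the sign term is multiplied by $1/c=\pi$.
\end{proof}

For $\beta=1,4$ the matrices are in general indefinite, so we must rule out singularities between the grid points. If $I(s)$ has $n$ elements, they are the $n$ points of $s+\Z$ nearest to zero.

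\begin{lemma}\label{lem:poles}
Let $\beta\in\{1,4\}$ and $n\ge1$. Define $M=M_\beta(s)$ and $\Phi_s$ using the $n$ points of $s+\Z$ nearest to zero. Then $M$ is invertible for $0<s<\frac12$. For fixed $x,y$, the function $\Phi_s(x,y)$ is real analytic on this interval, with at most simple poles at its ends.
\end{lemma}

\begin{proof}
We have $M_4'=2M_2$. We also have $M_1'=-\sum_rr^{-2}v_rv_r^*$, where $v_r=(\hat w(p-r))_p$. The vectors $v_r$ span $\mathbb C^n$, since they include the columns of $M_2$. Thus each ordered eigenvalue of $M$ is strictly monotone in $s$, at a rate bounded below by a positive constant.

Apply Lemma~\ref{lem:finite} with $\gamma_N=n$ and all even $\Lambda$. It shows that for a dense set of $s$, the matrix $M$ is invertible for every weight $w$. The weights form a convex set and $M$ depends continuously on $w\in L^1$. So for these $s$ the number of positive eigenvalues is the same as for $w=1$. In that case $M$ is diagonal with entries $2p$ or $1/p$, and the number is $\lceil n/2\rceil$, independently of $s$. By strict monotonicity, no eigenvalue vanishes anywhere in $(0,\frac12)$. The lower bound on the rate then gives
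\[
\|M^{-1}\|\le C/\min(s,\tfrac12-s).
\]

The entries of $M$ and $\mathbf e_p$ extend analytically to a neighborhood of $[0,\frac12]$, except for the term $r=s$ when $\beta=1$. So only the case $\beta=1$, $s\to0$ remains. There
\[
M=vv^*/s+O(1),\qquad\tilde e_p=i\,\overline{v(p)}\,e_s/s+O(1),
\]
where $v(p)=\hat w(p-s)$ is a nonzero vector independent of $s$. From $M^{-1}vv^*=s(1-M^{-1}O(1))$ we get $M^{-1}v=O(1)$. Multiplying this identity on the left by $v^*$ gives $v^*M^{-1}v=O(s)$. Hence all four entries of $\Phi_s$ are $O(1/s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Invertibility was shown above. Since $\beta<8$, Theorem~\ref{thm:main} allows us to choose the sequence. Take $N,\Lambda$ even with $N=\alpha\Lambda+O(1)$, and with $N=\alpha\Lambda$ if $\alpha$ is rational. The size of $I(s)$ has at most one jump in $(0,\frac12)$, and replacing $\gamma$ by $\gamma_N$ moves it by $O(1/\Lambda)$. For $\beta=2$ the sums in Lemma~\ref{lem:finite} are Riemann sums of a bounded piecewise continuous function, and the result follows.

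For $\beta=1,4$, Lemma~\ref{lem:poles} shows that $-2\im\Phi_s$ is $A/s+B/(\frac12-s)$ plus a bounded piecewise Lipschitz function of $s$. So the finite part in \eqref{eq:K} exists, and the kernel of Lemma~\ref{lem:finite} equals
\[
\K+t_\Lambda(A+B)+O(1/\Lambda),\qquad t_\Lambda=\log2+\sum_{0\le j<\Lambda/2}\frac1{j+1/2}=\log\Lambda+O(1).
\]
Fix $x_1,\dots,x_m$, and let $\Theta(t)$ be the Pfaffian with kernel $\K+t(A+B)$. This is a polynomial in $t$, and $r_m^{N,\Lambda}(x)=\Theta(t_\Lambda)+o(1)$. The left side converges by Theorem~\ref{thm:main}, while $t_\Lambda\to\infty$. Therefore $\Theta$ is constant, and $r_m^\alpha(x)=\Theta(0)$.
\end{proof}

\section{Example}

Let $\alpha=1$, the ratio studied in \cite{Forrester}. For $\beta=2$ we have $I(s)=\{s\}$ and $\K$ is the sine kernel, in agreement with \cite{Baik}.

For $\beta=1$ we again have $I(s)=\{s\}$, so
\[
\Phi_s(x,y)=\frac{\mathbf e_s(x)\mathbf e_s(y)^*}{M_1(s)},\qquad M_1(s)=\frac1s-\sum_{k\ge1}\frac{2s|\hat w(k)|^2}{k^2-s^2}.
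\]
Since $|\hat w(k)|<1$ for $k\ge1$, we have $M_1(s)>\pi\cot\pi s\ge0$ on $(0,\frac12]$. The residue of $\Phi_s$ at zero is real, so \eqref{eq:K} is an ordinary integral.

For $\beta=4$ we have $I(s)=\{s-1,s\}$ and
\[
M_4(s)=\begin{pmatrix}2(s-1)&(2s-1)\overline{\hat w(1)}\\(2s-1)\hat w(1)&2s\end{pmatrix}.
\]
Thus every $r_m^1$ depends on the potential only through the single number $\hat w(1)$. For instance,
\[
r_1^1(x)=\int_0^1\frac{1-u^2+u^2\re\big(\hat w(1)e^{2\pi ix}\big)}{1-u^2+u^2|\hat w(1)|^2}\,du.
\]
If $\hat w(1)=0$, the limiting $m$-point function is $w(x_1)\cdots w(x_m)$ times that of $\mathrm{Sine}_4$ with unit density.

\end{document}
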